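# Recovery and Clustering of Corrupted Tensor Data Under an Unknown Nonlinear Transform

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nonlinear transforms learned from the data are widely used in low-rank tensor recovery, but the exact recovery theory of that field assumes a linear transform. This article proves a guarantee for an unknown nonlinear one. The tubes of an $n\times n\times n_3$ tensor are the images, under an unknown smooth embedding, of the tubes of a latent tensor with $q$ frontal slices of rank $r$. We fix $r$, $q$ and $n_3$, and assume independent random latent factors with densities bounded above and below on balls. The samples may lie on several tensor subspaces of dimension at least two. We first prove that low rank determines the transform up to permutation and scaling. We then give an algorithm, polynomial in $n$, that needs $O(n\log n)$ random entries. Each entry may be grossly corrupted at random with any fixed probability below $1/2$, and is otherwise noise free. Polynomial embeddings are recovered exactly, together with the tensor and the clusters. For embeddings with $s\ge2$ bounded derivatives, the mean error away from the boundary of the latent range is $n^{-s/q}$ up to logarithmic factors. At this sample size, no method has a better exponent, even if it is given the latent tensor. The constants come from compactness arguments and are not explicit.**

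***Index Terms*—Identifiability, nonlinear transform, recoverability guarantee, robust tensor completion, tensor subspace clustering.**

## I. Introduction

Transform-based tensor methods apply a map to every tube of a data tensor and ask that the resulting frontal slices have low rank. The choice of this map largely decides how well they work. Yang et al. [1] used a unitary transform in their transformed tensor low-rank representation (TTLRR), which recovers and clusters incomplete data with sparse errors. They obtained their best results with a transform estimated from the data. They closed by proposing a recoverability study for nonlinear transforms.

Such transforms are already used in practice [2], [3]. To our knowledge, three basic questions about them have remained unanswered.

- Does low rank determine a nonlinear transform at all? In nonlinear independent component analysis, the analogous question has a negative answer [4].
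- How many entries are needed? The data can have unbounded rank under every fixed linear transform, so the existing guarantees do not apply.
- Can the transform be learned efficiently from incomplete tubes? A nonlinear map cannot be evaluated on a tube with a missing entry. When $n_3\ge2$ and only $O(n\log n)$ entries are seen, complete tubes are almost absent.

We answer these questions for the model

$$\mathcal L(i,j,:)=g\big(\langle u^i_1,v^j_1\rangle,\dots,\langle u^i_q,v^j_q\rangle\big),\tag{1}$$

where the map $g$ and the factors $u^i_k,v^j_k\in\mathbb R^r$ are all unknown. The transform to be learned is $g^{-1}$. Throughout, $r$, $q$ and the tube length $n_3$ are fixed, and the factors are random as specified in Section IV-A. The contributions are as follows.

1) *Identifiability:* Up to permutation and scaling, $g^{-1}$ is the only continuous injective transform that produces $q$ slices of rank at most $r$ (Theorem 1).

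2) *Recoverability:* A polynomial-time algorithm recovers the factors, the transform and the tensor from $O(n\log n)$ entries, under random gross errors of any fixed rate below $1/2$ (Theorem 2). Recovery is exact when $g$ is a polynomial embedding. Away from the boundary of the latent range, the mean error is $\exp(-n^{\Omega(1)})$ for analytic $g$. It is $n^{-s/q}\operatorname{polylog}n$ when $g$ has $s\ge2$ bounded derivatives. This exponent does not involve the rank.

3) *Clusterability:* All but a vanishing fraction of the samples are clustered correctly, even if the tensor subspaces intersect. The clustering is exact if $g$ is analytic or $s>2q$ (Theorem 3).

4) *Optimality:* The order $n\log n$ for exact recovery, the threshold $1/2$, and the exponent $s/q$ at this sample size cannot be improved (Theorem 4).

Section II fixes notation, and Section III reviews related work. Section IV states the model and the theorems. Section V gives the algorithm, and Section VI concludes. All proofs are in the Supplementary Material that follows.

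## II. Notations and Preliminaries

Tensors are written in calligraphic letters. The tube $\mathcal Y(i,j,:)$ is a vector, and $\mathcal Y^{(k)}$ is the $k$th frontal slice. For a map $\psi$, the tensor $\psi[\mathcal Y]$ is obtained by applying $\psi$ to every tube. We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for the average over $i$, $j$ or $(i,j)$. For a function $h$, the norm $\|h\|_1$ refers to Lebesgue measure.

Let $Q_t=[-t,t]^q$ and $Q=Q_1$. Let $\mathbb B\subset(\mathbb R^r)^q$ be the product of $q$ unit balls. For $u=(u_1,\dots,u_q)$ and $v=(v_1,\dots,v_q)$, put

$$z(u,v)=(\langle u_1,v_1\rangle,\dots,\langle u_q,v_q\rangle).$$

The letters $c,C$ denote positive constants that depend only on the fixed parameters. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. We use three standard tools.

**(T1) Symmetrization and contraction** [5, Lemma 6.3 and Theorem 4.12]. Let the pairs $(\phi_e,I_e)$ be independent. Here $I_e\in\{0,1\}$, and $\phi_e$ is a random $I_e$-Lipschitz function with $\phi_e(0)=0$. For independent random signs $\sigma_e$, a bounded set of vectors $t$, and a convex increasing $G\ge0$,

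$$\mathbb E\,G\Big(\sup_t\Big|\sum_e(\phi_e(t_e)-\mathbb E\phi_e(t_e))\Big|\Big)\le\mathbb E\,G\Big(4\sup_t\Big|\sum_e\sigma_eI_et_e\Big|\Big).$$

The same two steps bound the expected uniform deviation of an i.i.d. average of $|f|$ by four times the Rademacher average of the class of functions $f$.

**(T2) Bernstein's maximal inequality.** Take $O(n)$ functions that are bounded by $b$ and have second moments at most $V$. The expected largest deviation of their averages over $n$ i.i.d. points is at most $C(\sqrt{V\log n/n}+b\log n/n)$.

**(T3) Approximation facts** [6], [7]. Let $P$ be a polynomial of degree at most $D\ge1$ in each of $q$ variables. On a cube of side $\ell$,

$$\|\nabla P\|_\infty\le CD^2\ell^{-1}\|P\|_\infty,\qquad\|P\|_\infty\le CD^{2q}\ell^{-q}\|P\|_1.$$

A function with $s$ bounded derivatives can be approximated by a tensor-product spline of degree $s$ and mesh $\ell$ with error $O(\ell^s)$. The first derivatives then have error $O(\ell^{s-1})$.

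## III. Related Works

### A. Linear Transforms

Robust tensor completion with a given unitary transform was analyzed by Song, Ng and Zhang [8]. Tensor low-rank representation with a given dictionary was analyzed in [9], [1] and [10]. These results allow the rank and the tube length to grow, which ours do not. However, they require the transform to be linear and known. Methods that optimize a linear transform include [11] and [12].

### B. Nonlinear Models

Li et al. [2] compose a learned linear map with an entrywise nonlinearity, and prove convergence of their iteration. Luo et al. [3] learn the transform with a neural network. Neither work proves recovery of the underlying tensor.

The closest statistical work concerns matrices. Ganti, Balzano and Willett [13] bound the prediction error for a low-rank matrix seen through an unknown scalar monotone function. This corresponds to $q=n_3=1$, where there are no channels to unmix. Ongie et al. [14] complete data on algebraic varieties by polynomial lifting.

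Spectral estimators apply to general smooth latent-variable matrices [15], [16], and they can recover latent inner products on spheres [17]. They tolerate dense noise, which we do not treat. Their error bounds are governed by the number of observations per row, and so decay only logarithmically at our sample size.

Several ingredients of our proofs have precedents. That low-rank entrywise images force a scalar function to be a polynomial is a theme of [18]. Our first step is an $\ell_1$ form of trace-norm learning [19]. Our last step follows the use of linearized $\ell_1$ problems under a sharpness condition [20]. The rate $N^{-s/q}$ for interpolation from $N$ noise-free random points is known when the design is observed [21]. Here the design is latent. The main new ingredient is an $\ell_1$ stability inequality that separates changes of the transform from changes of the factors (Lemmas 3–5).

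## IV. Nonlinear Transform Model for Incomplete Data With Gross Errors

### A. Model Formulation

Fix integers $q\ge1$, $n_3\ge q$, $r\ge d\ge2$ and $K\ge1$. As in [1], the lateral slices of $\mathcal L\in\mathbb R^{n\times n\times n_3}$ are the samples. The tensor is given by (1), and we write $z^{ij}=z(u^i,v^j)$.

*Assumption 1 (Latent Factors):* The vectors $u^1,\dots,u^n\sim\mu$ and $v^1,\dots,v^n\sim\nu$ are independent, and the two laws do not depend on $n$.

- The law $\mu$ has a density on $\mathbb B$ that is bounded above and below by positive constants.
- The law $\nu$ is a mixture, with positive weights, of $K$ laws $\nu_m$. Each $\nu_m$ has such a density on $\mathbb B\cap S_m$.
- The spaces $S_m=S_{m,1}\times\dots\times S_{m,q}$ are distinct. Each $S_{m,k}\subset\mathbb R^r$ has dimension $d$, and $\sum_mS_{m,k}=\mathbb R^r$ for every $k$.

The mixture component of $v^j$ is the cluster of sample $j$. The case $K=1$ is plain tensor completion.

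*Assumption 2 (Transform):* For a fixed integer $s\ge2$ and a fixed $B\ge2$, the map $g:Q\to\mathbb R^{n_3}$ belongs to the class $\mathcal G_s$. This means that all weak partial derivatives of its coordinates, of orders $0$ to $s$, are bounded by $B$, and that

$$|g(z)-g(z')|\ge|z-z'|/B\qquad(z,z'\in Q).$$

The class $\mathcal G_s$ is compact in $C^1(Q)$.

*Assumption 3 (Observations):* Each entry belongs to the observed set $\Omega$ independently with probability $p$. Each observed entry is corrupted independently with a fixed probability $\gamma<1/2$. The observation $\mathcal X_{ijl}$ equals $\mathcal L_{ijl}$ at a clean entry and $\mathcal L_{ijl}+\mathcal E_{ijl}$ at a corrupted one. The tensor $\mathcal E$ is arbitrary and may depend on $g$ and on the factors. It is fixed before the observed and corrupted positions are drawn.

*Remark:* If $g$ is linear and orthogonal, the samples lie in a union of tensor subspaces in the sense of [1]. Suppose instead that no nonzero linear combination of the coordinates of $g$ is a polynomial. Then Lemma 1 and Fact 2 below show that, under any fixed invertible linear transform, the rank of every slice tends to infinity.

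### B. Theoretical Analysis

The first theorem needs no smoothness.

**Theorem 1 (Identifiability):** *Let Assumption 1 hold. Let $g:Q\to\mathbb R^{n_3}$ and $\psi:g(Q)\to\mathbb R^q$ be continuous and injective. Suppose that for every $n$, almost surely, all frontal slices of $\psi[\mathcal L]$ have rank at most $r$. Then*

$$\psi(g(z))_k=\lambda_kz_{\pi(k)}\qquad(z\in Q)$$

*for a permutation $\pi$ and nonzero scalars $\lambda_k$.*

Fix a margin $\eta\le1/4$ such that $1/\eta$ is an integer. The algorithm estimates $g$ in a linear space $\mathcal F$ of maps into $\mathbb R^{n_3}$. There are two choices.

**(a)** $\mathcal F$ consists of tensor-product splines of degree $s$ with simple uniform knots. The mesh is of order $n^{-1/q}\log^4n$, and all multiples of $\eta/2$ are knots. Put
$$\varepsilon_n=n^{-s/q}\log^{4s}n.$$

**(b)** $\mathcal F$ consists of polynomial maps of degree at most $D_n=\lceil n^{1/(3q(q+1))}\rceil$ in each variable. Put
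$$\varepsilon_n=\min_{f\in\mathcal F}\|f-g\|_{C^1(Q)}.$$

In case (b), $\varepsilon_n\to0$ uniformly on $\mathcal G_s$. If $g$ is real analytic near $Q$, then $\varepsilon_n\le C_ge^{-c_gD_n}$.

After $T$ iterations, the algorithm returns factors $x^i,y^j$, a map $f\in\mathcal F$, and the tensor $\hat{\mathcal L}(i,j,:)=f(z(x^i,y^j))$.

**Theorem 2 (Main Result):** *Let Assumptions 1–3 hold. There are a constant $C$ and tuning constants for Algorithm 1 such that the following holds w.h.p. whenever $p\ge C\log n/n$. The probability bound is uniform in $g$ and $\mathcal E$.*

*There are a permutation $\pi$, matrices $G_k$ and scalars $\lambda_k$, with $G_k^{\pm1}$ and $\lambda_k^{\pm1}$ bounded by $C$, such that for all $T\ge1$ each of the following is at most $C(2^{-T}+\varepsilon_n)$:*

$$\operatorname{avg}_i|x^i_k-G_ku^i_{\pi(k)}|+\operatorname{avg}_j|y^j_k-\lambda_kG_k^{-\top}v^j_{\pi(k)}|\qquad(1\le k\le q),\tag{2}$$

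$$\int_{Q_{1-2\eta}}\big|f\big((\lambda_kz_{\pi(k)})_k\big)-g(z)\big|\,dz,\tag{3}$$

$$\operatorname{avg}_{i,j}\ \mathbf 1\{z^{ij}\in Q_{1-2\eta}\}\,|\hat{\mathcal L}(i,j,:)-\mathcal L(i,j,:)|.\tag{4}$$

*If $g\in\mathcal F$ in case (b), then recovery is exact, in the sense that*

$$\max_{i,j,l}|\hat{\mathcal L}_{ijl}-\mathcal L_{ijl}|\le2^{n-T}.$$

**Theorem 3 (Clustering):** *In the setting of Theorem 2, let $K$ and $d$ be given, and take $T\ge n$. Then w.h.p. Algorithm 1 misclusters only a fraction $o(1)$ of the samples, up to renaming the clusters. If $n^2\varepsilon_n\to0$, then w.h.p. it misclusters none. This condition holds in case (a) when $s>2q$, and in case (b) for every fixed analytic $g$.*

**Theorem 4 (Lower Bounds):** *Let Assumption 1 hold.*

1) *Suppose that $\gamma=0$ and $1/n\le p\le1/(4n_3)$. For every estimator, even one that is given all the factors, there is a $g\in\mathcal G_s$ for which (4) is at least $c(pn^2)^{-s/q}$ with probability at least $c$.*

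2) *If $p\le\log n/(2n_3n)$, exact recovery of $\mathcal L$ fails w.h.p., even if $g$ is known.*

3) *If $\gamma=1/2$, no estimator is consistent for all $g$ and $\mathcal E$, even if $p=1$.*

Thus, for $C\log n/n\le p\le\operatorname{polylog}(n)/n$, not knowing the latent tensor and facing gross errors together cost only logarithmic factors in the worst-case error over $\mathcal G_s$.

## V. Optimization Technique

The first three steps reach a small constant accuracy. The fourth converges linearly from there.

For each $f\in\mathcal G_s$, fix a map $\psi_f:\mathbb R^{n_3}\to Q$ with $\psi_f\circ f=\mathrm{id}$ and Lipschitz constant at most $B\sqrt q$. It exists by coordinatewise Lipschitz extension followed by clipping. Let $\Pi_Q$ be the projection onto $Q$, and define the window

$$\omega(z)=\prod_{k=1}^q\big((1-\eta)^2-z_k^2\big)_+.$$

**Algorithm 1**

*Step 1 (Rough Completion):* Subsample $\Omega$ to obtain a set $\Omega_1$ of rate $p_1=\log n/n$, and put $\Omega_2=\Omega\setminus\Omega_1$. Find a tensor $\mathcal Y$ that minimizes $\sum_{e\in\Omega_1}|\mathcal Y_e-\mathcal X_e|$ subject to $\|\mathcal Y\|_\infty\le B+1$ and $\|\mathcal Y^{(l)}\|_*\le C_1n$ for all $l$.

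*Step 2 (Choice of a Transform):* For each $f$ in a fixed finite net of $\mathcal G_s$, put $\mathcal Z=\psi_f[\mathcal Y]$ and compute the score

$$n^{-2}\|f[\mathcal Z]-\mathcal Y\|_F^2+n^{-2}\sum_k\min_{\operatorname{rank}W\le r}\|\mathcal Z^{(k)}-W\|_F^2.$$

Among the maps with score at most $\tau$, let $f_0$ have the largest $\|\mathcal Z\|_F$. For this map, let $U\Sigma V^\top$ be the rank-$r$ truncated SVD of $\mathcal Z^{(k)}$. Let $\tilde x^i_k$ and $\tilde y^j_k$ be the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$.

*Step 3 (Fit of Each Slice):* For each $i$, let $x_0^i$ minimize

$$\sum_{(j,l):\,(i,j,l)\in\Omega_2}\big|f_0(\Pi_Qz(x,\tilde y^j))_l-\mathcal X_{ijl}\big|$$

over a fixed finite net of a ball of radius $C_2$. Define $y_0^j$ symmetrically, using the $\tilde x^i$.

*Step 4 (Refinement):* Let $\mathcal C$ be the polytope of triples $\theta=(x,y,f)$, with $f\in\mathcal F$, that satisfy the following constraints.

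- Every coordinate of $x^i-x_0^i$ and $y^j-y_0^j$ is at most $\rho$ in absolute value.
- The same holds for $f-f_0$ and its first derivatives on a grid in $Q_{1-\eta/2}$. The grid determines the $C^1(Q_{1-\eta/2})$ norm on $\mathcal F$ within a factor of two. By (T3), polynomial size suffices.
- For every $k$,
$$\sum_ix^i_{0,k}(x^i_k-x^i_{0,k})^\top=0,\qquad\sum_j\langle y^j_{0,k},\,y^j_k-y^j_{0,k}\rangle=0.\tag{5}$$

For $t=0,\dots,T-1$, put $z_t^{ij}=z(x_t^i,y_t^j)$ and

$$P_t(\theta)^{ij}=f(z_t^{ij})+Df_0(z_t^{ij})\big[z(x^i-x_t^i,y_t^j)+z(x_t^i,y^j-y_t^j)\big].$$

Let $\theta_{t+1}$ solve the linear program

$$\min_{\theta\in\mathcal C}\ \sum_{(i,j,l)\in\Omega}\omega(z_t^{ij})\,\big|P_t(\theta)^{ij}_l-\mathcal X_{ijl}\big|,\tag{6}$$

where terms of weight zero are omitted. Return $\theta_T$.

*Step 5 (Clustering):* Consider all $K$-tuples of $dq$-dimensional subspaces, each spanned by $dq$ of the vectors $y^j$. Choose a tuple that minimizes the sum of the distances from the $y^j$ to its union. Assign each sample to its nearest subspace.

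*Complexity Analysis:* The algorithm uses one semidefinite program, $T$ linear programs of polynomial size, and polynomially many SVDs and arithmetic operations. The exponent in Step 5 depends on $Kdq$. The numbers $C_1,C_2,\tau,\rho$ and the two net accuracies are the tuning constants. Apart from these scalars, the algorithm uses no knowledge of $\mu$ or $\nu$. The nets do not grow with $n$, but they can be very large.

## VI. Conclusion

For random latent factors of fixed rank and a fixed tube length, an unknown nonlinear transform is identifiable. It can be learned in polynomial time from the same order of entries that a known linear transform requires, under random gross errors of any rate below $1/2$. This provides, in that setting, the recoverability study proposed in [1].

The result does not give the dependence on $r$, $q$ or $n_3$, and it does not cover dense noise. For $p\ge n^{-1+\Omega(1)}$, our upper and lower bounds no longer match. Replacing the net search of Step 2 by a practical method with the same guarantee is also open.

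## Supplementary Material

We begin with two elementary facts. Let $P_{m,k}$ be the orthogonal projection onto $S_{m,k}$, and put

$$\kappa(u)=\sum_m\prod_k|P_{m,k}u_k|^{-1},\qquad\kappa'(v)=\prod_k|v_k|^{-1}.$$

**Fact 1:** *Given $u$, the vector $z(u,v)$ has density at most $C\kappa(u)$. Given $v$, it has density at most $C\kappa'(v)$. Its unconditional density is bounded above on $Q$, and bounded below on each $Q_t$ with $t<1$.*

The conditional bounds follow by integrating over slices of a ball. Both $\kappa$ and $\kappa'$ are integrable because $d\ge2$. For the lower bound, restrict to $|v_k|\ge(1+t)/2$ for all $k$.

**Fact 2:** *For continuous $F$, the singular values of $n^{-1}[F(z^{ij})]$ converge in $\ell_2$, in probability, to those of the kernel $F(z(u,v))$ in $L^2(\mu\otimes\nu)$. The convergence is uniform over bounded equicontinuous families.*

For a polynomial $F$, the matrix is a product of two feature matrices of fixed width, whose Gram matrices converge. The general case follows from uniform approximation and Mirsky's inequality.

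### A. Rigidity and Proof of Theorem 1

Let $\mathcal D_t=\mathbb B\times t\mathbb B$, with the restriction of the measure $\mu\otimes\nu$.

**Lemma 1:** *Let $0<t\le1$. Suppose that, almost everywhere on $\mathcal D_t$, the function $F(z(u,v))$ equals a finite sum $\sum_ma_m(u)b_m(v)$ with integrable factors. Then $F$ agrees almost everywhere on $Q_t$ with a polynomial.*

*Proof:* Restrict $v$ to $S_1$, and choose a plane in each $S_{1,k}$. Write the components of $u_k$ and $v_k$ in that plane in polar coordinates $(\alpha_k,\vartheta_k)$ and $(\beta_k,\varphi_k)$. Let $u_k',v_k'$ be the orthogonal components. Then

$$z_k=\langle u_k',v_k'\rangle+\alpha_k\beta_k\cos(\vartheta_k-\varphi_k).$$

By Fubini's theorem, for almost every $(\alpha,\beta,u',v')$ the identity holds almost everywhere in $(\vartheta,\varphi)$, with all functions integrable. Its left side is a convolution kernel on the $q$-torus, and its right side has finite rank. So the convolving function has finitely many nonzero Fourier coefficients. It is even in each angle, and hence is a polynomial in the cosines.

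Thus $F$ is a polynomial on the box with center $(\langle u_k',v_k'\rangle)_k$ and half-sides $\alpha_k\beta_k$. Let $\alpha_k\to1$, $\beta_k\to t$ and $u',v'\to0$ through admissible values. These boxes overlap and exhaust the interior of $Q_t$, so the polynomials coincide. ∎

**Lemma 2:**

1) *If $F$ is continuous on $Q$ and the kernel $F(z(u,v))$ has rank at most $r$, then $F$ is a constant or a multiple of one coordinate.*

2) *If $h(z(u,v))=\langle a(u),v_k\rangle+\langle u_k,b(v)\rangle$ almost everywhere on $\mathcal D_t$, with $a$ and $b$ integrable, then $h$ is a multiple of $z_k$ almost everywhere on $Q_t$.*

*Proof:* By Lemma 1, the function is a polynomial $\sum_\alpha c_\alpha z^\alpha$ in both cases.

1) Let $W_\alpha$ be the space of polynomials that are homogeneous of degree $\alpha_k$ in $v_k$ for each $k$, restricted to $\operatorname{supp}\nu$. This support is preserved by shrinking any block $v_k$, so the spaces $W_\alpha$ are linearly independent. Shrinking the blocks of $u$ separates the monomials of $F$. By polarization, the functions $v\mapsto F(z(u,v))$ therefore span $\bigoplus_{c_\alpha\ne0}W_\alpha$. This space has dimension at most $r$.

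We have $\dim W_0=1$, and $\dim W_\alpha=r$ when $|\alpha|=1$. It remains to show that $\dim W_\alpha>r$ when $|\alpha|\ge2$. Choose $k$ with $\alpha_k\ge1$. Choose a polynomial $w$ of multidegree $\alpha-e_k$ that does not vanish identically on any $S_m$. The functions $\langle u_k,v_k\rangle w(v)$, for $u_k\in\mathbb R^r$, form an $r$-dimensional subspace of $W_\alpha$. Its restriction to $S_1$ has dimension $d$. The restriction of $W_\alpha$ has dimension greater than $d$, because $d\ge2$. So the subspace is proper.

2) Fix $\alpha\ne e_k$ and a point $(u^\circ,v^\circ)\in\mathbb B\times(t\mathbb B\cap S_1)$ with $z(u^\circ,v^\circ)^\alpha\ne0$. On polynomials in $u$ of bounded degree, consider the functional that extracts the part of multidegree $\alpha$ and evaluates it at $u^\circ$. It is given by integration against a bounded function on $\mathbb B$. The same holds in $v$ on $t\mathbb B\cap S_1$.

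Apply both functionals to the identity. The right side gives zero, and the left side gives $c_\alpha z(u^\circ,v^\circ)^\alpha$. Hence $c_\alpha=0$. ∎

*Proof of Theorem 1:* By Fact 2 and Lemma 2, each of the $q$ coordinates of $\psi\circ g$ is a constant or a multiple of some $z_k$. By injectivity, every $z_k$ occurs with a nonzero coefficient. ∎

### B. Stability of the Linearized Model

Fix $k$, and a continuous function $\beta\ge0$ supported in $\frac14\mathbb B$ with $\beta(0)>0$. Let $\phi(u)$ be $\beta(u)u_k$ divided by the density of $\mu$. On each $S_m$, let $\chi(v)$ be $\beta(v)v_k$ divided by the density of $\nu_m$. Multiply these bounded functions by constant matrices so that

$$\mathbb E\,\phi(u)u_k^\top=\mathbb E\,\chi(v)v_k^\top=I.$$

This is possible because the spaces $S_{m,k}$ span $\mathbb R^r$. For a scalar function $h$, define

$$\mathsf Ah(u)=\mathbb E_v\,\chi(v)h(z),\qquad\mathsf Bh(v)=\mathbb E_u\,\phi(u)h(z),\qquad\mathsf Mh=\mathbb E\,\phi(u)\mathsf Ah(u)^\top,$$

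$$\mathsf Th(u,v)=h(z)-\langle\mathsf Ah(u),v_k\rangle-\langle u_k,\mathsf Bh(v)-(\mathsf Mh)v_k\rangle.$$

For $h=z_k$, we have $\mathsf Ah=u_k$, $\mathsf Bh=v_k$, $\mathsf Mh=I$ and $\mathsf Th=0$. By Fact 1,

$$|\mathsf Ah(u)|\le C\kappa(u)\|h\|_{L^1(Q_{1/4})},\qquad|\mathsf Bh(v)|\le C\kappa'(v)\|h\|_{L^1(Q_{1/4})}.\tag{7}$$

**Lemma 3:** *If $h(z(u,v))$ is integrable on $\mathcal D_{1/2}$, then*

$$\min_\lambda\|h+\lambda z_k\|_{L^1(Q_{1/4})}\le C\|\mathsf Th\|_{L^1(\mathcal D_{1/2})}.$$

*Proof:* Let $H$ be the Banach space of such $h$, with norm $\|h(z(u,v))\|_{L^1(\mathcal D_{1/2})}$. As in Fact 1, this norm dominates a multiple of the $L^1(Q_{1/4})$ norm.

Write $\mathsf Ah(u)=\int_{Q_{1/4}}A(u,z)h(z)\,dz$. For almost every $u$, the function $A(u,\cdot)$ is a finite sum of marginals of continuous, compactly supported functions. It is therefore continuous, and it is bounded by $C\kappa(u)$. By dominated convergence, $z\mapsto A(\cdot,z)$ is continuous into $L^1(\mu)$. The closed absolutely convex hull of its compact range is compact. Hence $\mathsf A$ is a compact operator, and the same argument applies to $\mathsf B$.

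Thus $\mathsf T:H\to L^1(\mathcal D_{1/2})$ is an isometry plus a compact operator. It has closed range, and so is bounded below modulo its kernel. By Lemma 2, that kernel is spanned by $z_k$. ∎

We now pass to finite $n$. Partition $\mathbb R^q$ into cubes of side $\delta$, where $\delta^{-q}=n/\log^3n$. Let $\mathcal P$ be the space of functions that are constant on each cube and vanish on cubes not contained in $Q_{1-\eta/2}$.

For families $a^i,b^j\in(\mathbb R^r)^q$ and $h\in\mathcal P^{n_3}$, put

$$w^{ij}=z(a^i,v^j)+z(u^i,b^j),\qquad R^{ij}=\omega(z^{ij})Dg(z^{ij})w^{ij}+h(z^{ij}).\tag{8}$$

Let $N(a,b)=\operatorname{avg}|a^i|+\operatorname{avg}|b^j|$. Let $N_0(a,b)$ be the distance in this norm to the space of trivial motions

$$a^i_k=M_ku^i_k,\qquad b^j_k=(\lambda_kI-M_k^\top)v^j_k,\tag{9}$$

where the matrices $M_k$ and scalars $\lambda_k$ are arbitrary.

**Lemma 4:** *W.h.p., for all $a,b,h$,*

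$$c\|h\|_1\le\operatorname{avg}|h(z^{ij})|\le C\|h\|_1,\tag{10}$$

$$N_0(a,b)\le C\operatorname{avg}|R^{ij}|+o(1)\|h\|_1.\tag{11}$$

*Proof: Uniform approximations.* The unit ball of $(\mathcal P,\|\cdot\|_1)$ is the absolutely convex hull of $O(n)$ atoms $h_J=\delta^{-q}\mathbf 1_J$, one for each cube $J$. Both $h_J(z)$ and $\mathsf Th_J$ are bounded by $C\delta^{-q}$ and have absolute mean at most $C$. Their second moments are therefore at most $C\delta^{-q}$.

An average over all pairs $(i,j)$ is an average of $n$ averages over perfect matchings, and each matching consists of $n$ i.i.d. pairs. By convexity, its expected uniform deviation is at most that for $n$ i.i.d. pairs; this is Hoeffding's device [22]. By (T2), the expected largest deviation over the atoms is $O(1/\log n)$. Fact 1 now gives (10). Using also (T1), w.h.p. for all scalar $h\in\mathcal P$,

$$\operatorname{avg}\mathbf 1_{\mathcal D_{1/2}}|\mathsf Th(u^i,v^j)|=\|\mathsf Th\|_{L^1(\mathcal D_{1/2})}+o(1)\|h\|_1.\tag{12}$$

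Next, condition on $u^i$ and apply (T2). The expected largest deviation, over the atoms, of $\operatorname{avg}_j\chi(v^j)h_J(z^{ij})$ from $\mathsf Ah_J(u^i)$ is at most $C(1+\sqrt{\kappa(u^i)})/\log n$. Averaging over $i$, we obtain w.h.p.

$$\operatorname{avg}_i\big|\operatorname{avg}_j\chi(v^j)h(z^{ij})-\mathsf Ah(u^i)\big|=o(1)\|h\|_1.\tag{13}$$

The analogous statements hold for $\mathsf B$ and $\mathsf M$. By the law of large numbers, the empirical means of $\kappa$ and $\kappa'$ are bounded. Also,

$$\Gamma=\operatorname{avg}\chi(v^j)v_k^{j\top}=I+o(1),\qquad\Gamma'=\operatorname{avg}\phi(u^i)u_k^{i\top}=I+o(1).$$

*One channel.* For a scalar $h\in\mathcal P$, put

$$R_k^{ij}=\langle a^i_k,v^j_k\rangle+\langle u^i_k,b^j_k\rangle+h(z^{ij}),\qquad E=\operatorname{avg}\mathbf 1\{z^{ij}\in Q_{1/2}\}|R_k^{ij}|.$$

Write $\approx$ for an equality whose mean error is at most $CE+o(1)\|h\|_1$. A trivial motion with $\lambda_k=0$ does not change $R_k$. By adding one, we may assume that $\operatorname{avg}\chi(v^j)b_k^{j\top}=0$. Then

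$$\operatorname{avg}_j\chi(v^j)R_k^{ij}=\Gamma a^i_k+\operatorname{avg}_j\chi(v^j)h(z^{ij}).$$

By (7) and (13), it follows that $a^i_k\approx-\mathsf Ah(u^i)$. Hence $\operatorname{avg}\phi(u^i)a_k^{i\top}\approx-\mathsf Mh$. Similarly,

$$\operatorname{avg}_i\phi(u^i)R_k^{ij}=\big(\operatorname{avg}\phi(u^i)a_k^{i\top}\big)v^j_k+\Gamma'b^j_k+\operatorname{avg}_i\phi(u^i)h(z^{ij}),$$

so $b^j_k\approx-\mathsf Bh(v^j)+(\mathsf Mh)v^j_k$.

Substituting these expressions gives $R_k^{ij}\approx\mathsf Th(u^i,v^j)$. By (12) and Lemma 3, there is a $\lambda$ with

$$\|h+\lambda z_k\|_{L^1(Q_{1/4})}\le CE+o(1)\|h\|_1.$$

Apply (7) to $h+\lambda z_k$. This gives $a^i_k\approx\lambda u^i_k$ and $b^j_k\approx0$, which is a trivial motion.

*All channels.* Near $Q_{1/2}$, the matrix $\omega Dg$ has a bounded Lipschitz left inverse. For $z^{ij}\in Q_{1/2}$, multiply (8) by this inverse. In the term containing $h$, replace the inverse by its value at the center of the cube. By (10), this costs $C\delta\|h\|_1$ on average. Each coordinate now has the form $R_k$ above, which proves (11). ∎

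For an entry $e=(i,j,l)$, write $R_e=R^{ij}_l$. Let $\zeta_e$ be $1$ if $e$ is observed and clean, $-1$ if it is observed and corrupted, and $0$ otherwise.

**Lemma 5:** *For every $\tau'>0$ there is a $C_{\tau'}$ such that the following holds w.h.p. when $p\ge C_{\tau'}\log n/n$. For all $a,b,h$,*

$$\sum_e\zeta_e|R_e|\ge(1-2\gamma)p\sum_e|R_e|-\tau'pn^2\big(N(a,b)+\|h\|_1\big),\tag{14}$$

$$\sum_{(i,j,l)\in\Omega}\big(|a^i|+|b^j|+|h(z^{ij})|\big)\le Cpn^2\big(N(a,b)+\|h\|_1\big).\tag{15}$$

*Proof:* Condition on factors that satisfy (10). Inequality (15) follows from Chernoff bounds on the number of observations in each horizontal slice, lateral slice and cube.

For (14), consider the tensors $R$ with $N(a,b)+\|h\|_1\le1$. They lie in the absolutely convex hull of $O(n)$ tensors $t$, each coming from one coordinate of one $a^i$, one $b^j$ or one cube. These tensors satisfy $\|t\|_\infty\le Cn$ and $\sum_e|t_e|\le Cn^2$. Hence $\sum_et_e^2\le Cn^3$.

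Apply (T1) with $\phi_e(x)=\zeta_e|x|$ and $G(x)=e^{\lambda x}$, where $\lambda\le c/n$. The exponential moment of the largest deviation is at most $Cn\exp(C\lambda^2pn^3)$. Taking $\lambda=c\tau'/n$, with $\tau'\le1$, bounds the failure probability by $Cn\exp(-c\tau'^2pn)$. ∎

### C. Initialization

**Lemma 6:** *For every $\varepsilon_0>0$, the tuning constants of Steps 1–3 can be chosen so that the following holds w.h.p. when $p\ge C_{\varepsilon_0}\log n/n$. After permuting the estimated channels and changing their signs, there are matrices $G_k$ such that*

$$\|f_0-g\|_{C^1(Q)}\le\varepsilon_0,\quad\max_{i,k}|x^i_{0,k}-G_ku^i_k|\le\varepsilon_0,\quad\max_{j,k}|y^j_{0,k}-G_k^{-\top}v^j_k|\le\varepsilon_0.$$

*Moreover, $\|G_k^{\pm1}\|\le C$, with $C$ independent of $\varepsilon_0$.*

*Proof: Step 1.* Fix $\varepsilon\in(0,1)$. Every $g\in\mathcal G_s$ is uniformly within $\varepsilon$ of a polynomial map whose degree is bounded in terms of $\varepsilon$. So $\mathcal L$ is entrywise within $\varepsilon$ of a tensor whose slices have bounded rank. That tensor is feasible for a suitable $C_1$.

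Consider the excess loss

$$\ell(\mathcal Y)=\sum_{e\in\Omega_1}\big(|\mathcal Y_e-\mathcal X_e|-|\mathcal L_e-\mathcal X_e|\big).$$

Given the factors, its mean satisfies

$$(1-2\gamma)p_1\sum_e|\mathcal Y_e-\mathcal L_e|\le\mathbb E\,\ell(\mathcal Y)\le p_1\sum_e|\mathcal Y_e-\mathcal L_e|.\tag{16}$$

By Seginer's theorem [23], the expected spectral norm of a matrix with i.i.d. symmetric entries is at most a constant times the expected largest norm of a row or column. For a randomly signed slice of $\Omega_1$, this is $O(\sqrt{\log n})$. By (T1) and the duality of the nuclear and spectral norms, the expected uniform deviation of $\ell$ over the feasible set is $O(C_1n\sqrt{\log n})=o(p_1n^2)$.

Thus the minimizer has mean absolute error at most $C\varepsilon$ w.h.p. Since the entries are bounded, $\|\mathcal Y-\mathcal L\|_F/n$ can be made smaller than any given constant.

*Step 2.* For $f,g\in\mathcal G_s$, put $F=\psi_f\circ g$. Define the population score to be $\mathbb E|f(F(z))-g(z)|^2$ plus the sum of the squared $L^2$ distances from the kernels $F_k(z(u,v))$ to rank $r$. Define the population size to be $\mathbb E|F(z)|^2$. By Step 1 and Fact 2, the empirical score and $n^{-2}\|\mathcal Z\|_F^2$ approximate these quantities to any prescribed constant accuracy.

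We claim that for each $\varepsilon_1>0$ there is a $\tau>0$ with the following property. If the population score is at most $2\tau$ and the population size is at least $\mathbb E|z|^2-\tau$, then

$$\|f\circ\Sigma-g\|_{C^1(Q)}+\|F-\Sigma\|_\infty\le\varepsilon_1$$

for some signed permutation $\Sigma$.

Suppose not, and take a sequence of counterexamples with $\tau\to0$. By the Arzelà–Ascoli theorem, a subsequence of $(f,g,F)$ converges in $C^1\times C^1\times C^0$. In the limit, $f\circ F=g$ on $Q$, so $F$ is injective. All its kernels have rank at most $r$. By Lemma 2, $F(z)_k=\lambda_kz_{\pi(k)}$. Since $F(Q)\subset Q$, we have $|\lambda_k|\le1$. The bound on the size then forces $|\lambda_k|=1$. This contradiction proves the claim.

A sufficiently fine net contains a map so close to $g$ that its population score is at most $\tau/4$ and its population size is at least $\mathbb E|z|^2-\tau/4$. Hence the selected map $f_0$ satisfies the hypotheses of the claim w.h.p. Renaming the estimated channels, we take $\Sigma=I$.

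Each $\mathcal Z^{(k)}$, and hence its rank-$r$ truncation, is now within $C\varepsilon_1n$ of $[\langle u^i_k,v^j_k\rangle]$ in Frobenius norm. The empirical second-moment matrices of $u_k^i$ and $v_k^j$ converge to positive definite limits. So this last matrix has $r$ singular values of order $n$.

We use [24, Lemma 5.14]. For rank-$r$ matrices $W,W'$ with $\|W-W'\|\le\sigma_r(W)/2$, it bounds the squared distance between their balanced factors, up to a common orthogonal matrix, by $C\|W-W'\|_F^2/\sigma_r(W)$. It gives matrices $G_k$ with $\|G_k^{\pm1}\|\le C$ and

$$\operatorname{avg}|\tilde x^i_k-G_ku^i_k|+\operatorname{avg}|\tilde y^j_k-G_k^{-\top}v^j_k|\le C\varepsilon_1.\tag{17}$$

*Step 3.* Condition on the factors and on the data in $\Omega_1$. Every other entry belongs to $\Omega_2$ independently, with a common probability at least $p/2$. Its corruption status is still independent. W.h.p., only $O(\log n)$ entries of each horizontal or lateral slice lie in $\Omega_1$.

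Take an $\varepsilon_1$-net of a ball that contains all the points $Gu^i=(G_ku^i_k)_k$. For each $i$ and each net point, the excess loss has a mean as in (16). By Bernstein's inequality, it deviates by more than $\varepsilon_1pn$ with probability at most $2e^{-c\varepsilon_1^2pn}$. Take a union bound, and compare $x_0^i$ with the net point closest to $Gu^i$. Using (17) and Assumption 2, we obtain for all $i$

$$\operatorname{avg}_j\big|\Pi_Qz(G^{-1}x_0^i,v^j)-z(u^i,v^j)\big|\le C\varepsilon_1.$$

No clipping occurs when $v^j\in c\mathbb B$, for a small constant $c$. For each $k$, these samples contribute a positive definite limit to the empirical second-moment matrix of $v^j_k$. Hence $|G^{-1}x_0^i-u^i|\le C\varepsilon_1$.

The argument for $y_0^j$ is symmetric. Choose $\varepsilon_1=c\varepsilon_0$. ∎

### D. Proof of Theorem 2

We will choose $\rho$ small, and apply Lemma 6 with $\varepsilon_0=c\rho$. The constants $C$ below do not depend on $\rho$. Lemmas 4 and 5 hold uniformly in $(a,b,h)$, so Step 4 may reuse all of $\Omega$.

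*A feasible version of the truth.* Change each $G_k$ by $O(\varepsilon_0)$ and choose $\lambda_k=1+O(\varepsilon_0)$ so that

$$x^i_{*,k}=G_ku^i_k,\qquad y^j_{*,k}=\lambda_kG_k^{-\top}v^j_k$$

satisfy (5). This is possible because $\operatorname{avg}x^i_{0,k}u_k^{i\top}$ has a bounded inverse and $\operatorname{avg}|y^j_{0,k}|^2\ge c$.

Put $\Lambda=\operatorname{diag}(\lambda_k)$, $z_*^{ij}=\Lambda z^{ij}$ and $g_*=g\circ\Lambda^{-1}$. There is an $f_*\in\mathcal F$ that approximates $g_*$ on $Q_{1-\eta/2}$ with uniform error $C\varepsilon_n$ and $C^1$ error $o(1)$. In case (a) this is (T3). In case (b), compose the best approximation of $g$ with $\Lambda^{-1}$. Thus $\theta_*=(x_*,y_*,f_*)\in\mathcal C$.

For an iterate $\theta_t$, define

$$a^i_{t,k}=G_k^{-1}(x^i_{t,k}-x^i_{*,k}),\qquad b^j_{t,k}=\lambda_k^{-1}G_k^\top(y^j_{t,k}-y^j_{*,k}).$$

Put $\xi_t^{ij}=|a_t^i|+|b_t^j|\le C\rho$ and $N_t=N(a_t,b_t)$.

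The constraints (5) imply $N_t\le CN_0(a_t,b_t)$. Indeed, compare $(a_t,b_t)$ with the nearest trivial motion (9). The first constraint bounds its matrices $M_k$ by $CN_0$, and the second then bounds its scalars.

Also, (8) and (10) give $\|h\|_1\le C\operatorname{avg}|R^{ij}|+CN_t$. With (11), this yields $N_t+\|h\|_1\le C\operatorname{avg}|R^{ij}|$. Choose $\tau'$ small in (14). For every $h\in\mathcal P^{n_3}$, the tensor $R$ formed from $(a_t,b_t,h)$ then satisfies

$$\sum_e\zeta_e|R_e|\ge cpn^2\big(N_t+\|h\|_1\big).\tag{18}$$

*Reduction to piecewise constant functions.* Write $\theta_{t+1}=(x_{t+1},y_{t+1},f)$, and put

$$H(z)=\omega(\Lambda z)\,(f-f_*)(\Lambda z).$$

Let $h\in\mathcal P^{n_3}$ be the average of $H$ on each cube. Let $O_H\in\mathcal P$ be its oscillation on each cube. We claim that

$$\|O_H\|_1=o(1)\|H\|_1.\tag{19}$$

In case (a), the function $\omega\cdot(f-f_*)$ is continuous and piecewise polynomial, of bounded degree, on a mesh $\ell\asymp n^{-1/q}\log^4n$. Applying (T3) on each cell and summing bounds the ratio in (19) by $C\delta/\ell=o(1)$.

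In case (b), it is one polynomial on $Q_{1-\eta}$, extended continuously by zero. Now (T3) bounds the ratio by $C\delta D_n^{2q+2}=o(1)$. This proves (19), and it follows that $\|h\|_1=(1+o(1))\|H\|_1$.

*Linearization errors.* We suppress the indices $ij$. Since $|z_t-z_*|\le C\xi_t\le C\rho$, both points lie in $Q_{1-\eta/2}$ whenever either has positive weight. On that cube,

$$\|f-f_*\|_{C^1}+\|Df_0-Dg_*\|_\infty\le C\rho,$$

and $Dg_*$ is Lipschitz. Moreover,

$$z(x_*-x_t,y_t)+z(x_t,y_*-y_t)=z_*-z_t+O(\rho\xi_t).$$

Taylor's formula therefore gives

$$|P_t(\theta_*)-\mathcal L(i,j,:)|\le C(\rho\xi_t+\varepsilon_n).\tag{20}$$

Let $\Delta=P_t(\theta_{t+1})-P_t(\theta_*)$, and form $w$ from $(a_{t+1},b_{t+1})$ as in (8). Since $Dg_*(z_*)\Lambda=Dg(z)$,

$$\Delta=(f-f_*)(z_*)+Dg(z)w+O\big(\rho(\xi_t+\xi_{t+1})\big),\qquad|\Delta|\le C\rho.$$

Replacing the weight $\omega(z_t)$ by $\omega(z_*)$ costs $C\rho\xi_t$. Replacing $\omega(z_*)$ by $\omega(z)$ in front of $Dg(z)w$ costs $C\rho\xi_{t+1}$. Hence, with $R$ formed from $(a_{t+1},b_{t+1},h)$,

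$$|\omega(z_t)\Delta-R|\le C\rho(\xi_t+\xi_{t+1})+O_H(z).\tag{21}$$

This also holds when both weights vanish, with $\omega(z_t)\Delta$ read as zero.

*Contraction.* Compare $\theta_{t+1}$ with $\theta_*$ in (6). At a clean entry, the unweighted loss increases by at least $|\Delta_e|-2|P_t(\theta_*)_e-\mathcal L_e|$. At a corrupted entry, it decreases by at most $|\Delta_e|$. Optimality gives

$$\sum_e\zeta_e\,\omega(z_t)|\Delta_e|\le2\sum_{e\in\Omega}\omega(z_t)\,|P_t(\theta_*)_e-\mathcal L_e|.$$

Insert (20) and (21), and use (15), (18) and (19). We obtain

$$c\big(N_{t+1}+\|H\|_1\big)\le C\rho(N_t+N_{t+1})+o(1)\|H\|_1+C\varepsilon_n.$$

For a sufficiently small constant $\rho$, this implies

$$N_{t+1}+\|H\|_1\le\tfrac12N_t+C\varepsilon_n.$$

After $T$ iterations, $N_T+\|H\|_1\le C(2^{-T}+\varepsilon_n)$. This is (2).

On $Q_{1-2\eta}$ we have $\omega(\Lambda z)\ge c$, which gives (3). For $z^{ij}$ in this cube,

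$$|\hat{\mathcal L}(i,j,:)-\mathcal L(i,j,:)|\le C\big(\xi_T^{ij}+|H(z^{ij})|+\varepsilon_n\big).$$

Averaging, with (10) and (19), gives (4).

Finally, suppose that $g\in\mathcal F$ in case (b). Then $\varepsilon_n=0$ and $f_*=g_*$. By (T3), the polynomial $f-f_*$ is at most $CD_n^{2q}2^{-T}$ on $Q_{1/2}$. By Chebyshev's bound on the growth of polynomials [6], it is at most $e^{CD_n}2^{-T}$ on $Q_2$. Likewise, $Df_*$ is at most $e^{CD_n}$ on $Q_2$. Every $z_T^{ij}$ lies in $Q_2$, and $\max\xi_T^{ij}\le nN_T$. The largest entrywise error is therefore at most $ne^{CD_n}2^{-T}\le2^{n-T}$ for large $n$. ∎

### E. Proof of Theorem 3

Put $e_n=2^{-n}+\varepsilon_n$. By (2), $\operatorname{avg}|y^j-Mv^j|\le Ce_n$ for a linear map $M$ with $\|M^{\pm1}\|\le C$.

In each $S_m$, fix $dq$ small balls around the vectors of a basis. W.h.p. each ball contains at least $cn$ samples of cluster $m$. So it contains a sample whose error is at most $Ce_n$. These estimated vectors span a subspace within $Ce_n$ of $MS_m$. The optimal average distance in Step 5 is therefore at most $Ce_n$.

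Let $\hat S_1,\dots,\hat S_K$ be the chosen subspaces, and fix $m$. Let $\vartheta_l$ be the largest distance from a unit vector of $MS_m$ to $\hat S_l$, attained at $w_l$. By the SVD,

$$\operatorname{dist}(y,\hat S_l)\ge\vartheta_l|\langle w_l,y\rangle|\qquad(y\in MS_m).$$

The law $\nu_m$ has a density on $S_m$. By compactness and the uniform law of large numbers, the average of $\min_l|\langle w_l,Mv^j\rangle|$ over cluster $m$ is at least $c$, uniformly in $M$ and the $w_l$. Hence $\min_l\vartheta_l\le Ce_n$. The spaces $S_m$ are distinct and have equal dimension. So, for large $n$, this matches the true subspaces bijectively with the chosen ones.

A misclustered sample $j$ must now satisfy

$$\operatorname{dist}(v^j,S_{m'})\le C\big(e_n+|y^j-Mv^j|\big)$$

for some cluster $m'$ other than its own. For a sample outside cluster $m'$, the probability that $\operatorname{dist}(v^j,S_{m'})\le t$ is at most $Ct$.

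Only a fraction $C\sqrt{e_n}$ of the errors exceed $\sqrt{e_n}$. Taking $t=C\sqrt{e_n}$ proves the first claim. All errors are at most $Cne_n$. The expected number of samples within $Cne_n$ of a wrong subspace is $O(n^2e_n)$, which proves the second claim. ∎

### F. Proof of Theorem 4

1) Divide $Q_{1/2}$ into $M\asymp C_3pn^2$ equal cubes, where $C_3$ is a large constant. For each cube $J$, let $\beta_J$ be a rescaled smooth bump that is supported in $J$ and equals one on its middle half. With independent random signs $\sigma_J$, put

$$g(z)=(z,0)+A\sum_J\sigma_J\beta_J(z)\,e_1,\qquad A=cM^{-s/q}.$$

For small $c$, all these maps belong to $\mathcal G_s$.

Fix $(i,j)$. By Fact 1, with probability at least $c$, the point $z^{ij}$ lies in the middle half of some cube $J$ and $\kappa(u^i)+\kappa'(v^j)\le C$. Given such $u^i$ and $v^j$, the expected number of observations whose latent point lies in $J$ is at most

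$$n_3p\,(1+Cn/M+Cn^2/M)\le1/2.$$

If there is no such observation, $\sigma_J$ is independent of the data. The error at $(i,j,1)$ is then at least $A$ with probability at least $1/2$.

Truncate each tube error in (4) at $A$. The resulting average lies in $[0,A]$ and has mean at least $cA$. It is therefore at least $cA/2$ with probability at least $c/2$. Some fixed choice of signs has the same property.

2) Each horizontal slice is entirely unobserved with probability $(1-p)^{nn_3}\ge n^{-1/2-o(1)}$, independently of the others. So w.h.p. some slice $i$ is unobserved. Its factor $u^i$ is then independent of the data and has a density. Since this factor is determined by the slice and the $v^j$, the slice cannot be guessed exactly.

3) Let $\mathcal L$ and $\mathcal L'$ be generated from the same factors by the maps $(z,0)$ and $(z,0)+e_1/2$. Corrupt the first by $\mathcal L'-\mathcal L$ and the second by $\mathcal L-\mathcal L'$. When $\gamma=1/2$, the two observations have the same law. ∎
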